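# THE EFFECTIVE BATCH SIZE OF COMBINATORIAL BANDITS WITH POST-SERVING CONTEXTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study contextual combinatorial bandits with post-serving contexts under variance-modulated smoothness, where at most $K$ of $m$ base arms are played per round. This condition is used to remove $K$ from the cost of learning the reward parameter. The best known bound on the cost of learning the post-serving mappings is still $\widetilde{\mathcal O}(B_1\sqrt{mKTd_x})$ at the learnability rate $\alpha=1/2$. We determine how far that bound can be improved. For rewards in $[0,1]$, means in $[\nu,1-\nu]$, and a mapping estimator that is valid under every bounded zero-mean noise, the minimax expected regret at $\alpha=1/2$ is

$$\widetilde\Theta\Big(\sqrt{md_xT}\cdot\min\big\{B_1\sqrt K,\ B_v/\sqrt\nu,\ \sqrt{B_1B_v}\,(md_z)^{1/4}\big\}\Big).$$

Here $B_1\le B_v\le B_1\sqrt K$ are the smoothness coefficients, and $d_x,d_z$ are the pre- and post-serving dimensions. The result needs $d_z\ge2$, $\nu\le1/8$, $17\log m\le d_x+d_z\le\sqrt{md_x}$, and large enough $m$ and $T$. For the cascading reward with $\nu\le1/(8K)$, the known bound is thus optimal up to $K\approx\sqrt{md_z}$, and the best $K$-free regret grows as $m^{3/4}$. The upper bound is attained by a new algorithm that mixes optimism with forecasting. Both bounds extend to $\alpha<1/2$, where they match on an explicit range of horizons.

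## 1 INTRODUCTION

In a combinatorial multi-armed bandit, the learner plays a set of at most $K$ base arms, observes their outcomes, and earns a possibly nonlinear function of them (Chen et al., 2013). Regret bounds based on 1-norm smoothness grow as $\sqrt K$. For many rewards this factor is avoidable. An example is the cascading reward $1-\prod_{i\in S}(1-\mu_i)$, which is sensitive to many arms at once only when their means, and hence their variances, are small. Variance-modulated (VM) smoothness formalizes this property and gives regret whose leading term has no polynomial dependence on $K$ (Merlis & Mannor, 2019; Liu et al., 2022; 2023).

Anonymous (2027) recently introduced contextual combinatorial bandits with post-serving contexts (C²MAB-PC), extending the single-arm model of Wang et al. (2023). Each served arm reveals follow-up features, whose mean is an unknown arm-specific function of its pre-serving context. Their variance-aware algorithms improve the reward-learning term of the regret but leave the context-learning term unchanged. That term dominates when there are many arms. They suggest that it might be improved if variance information were added to the learnability assumption. Their lower bound concerns additive rewards and does not decide the matter (Appendix A discusses related work). We therefore ask: *How much of the batch size can VM smoothness remove from the context-learning regret, when the learnability assumption carries no variance information?*

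**Table 1:** Context-learning regret for $\alpha=1/2$ and $\nu\le1/(8K)$, up to logarithmic factors. Our results use the conditions of Section 2, and our lower bound also uses those of Theorem 3(a).

| Result | Type | Reward | Context regret |
|---|---|---|---|
| Anonymous (2027), Theorem 2 | lower | additive | $\sqrt{mKTd_x}$ |
| Anonymous (2027), Theorem 4 | upper | cascading | $\sqrt{mKTd_x}$ |
| CoverUCB-PC (Theorem 1) | upper | cascading | $\sqrt{m\min\{K,\sqrt{md_z}\}Td_x}$ |
| Theorem 2 | lower | cascading | $\sqrt{m\min\{K,\sqrt{md_z}\}Td_x}$ |

Table 1 gives the answer for the cascading reward. First, we propose CoverUCB-PC, which builds $J$ candidate actions per round and plays one at random. An arm is scored optimistically until some candidate contains it, and by a point forecast afterwards. In terms of $m$ and $T$, our bound is $m\sqrt T$ in the worst case at both extremes $J=1$ and $J=m$. It is $m^{3/4}\sqrt T$ at $J\approx\sqrt m$.

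Second, we prove a lower bound for every $\alpha\in(0,1/2]$, provided that $d_z\ge2$, the total dimension is at least logarithmic in $m$, and the other conditions in (6) hold. It uses i.i.d. contexts, Bernoulli rewards and a known reward parameter. It shows that the natural target $B_v\sqrt{mTd_x}$ cannot be reached without a further assumption.

Third, we show that the two bounds match when there are many arms (Theorem 3). For $\alpha=1/2$, this gives the optimal dependence on each of $m,K,T,d_x,d_z,\nu,B_1$ and $B_v$.

## 2 C²MAB-PC UNDER VARIANCE-MODULATED SMOOTHNESS

This section recalls the model of Anonymous (2027) and states the two places where our upper bound assumes more.

**Notation.** We write $[\boldsymbol a,\boldsymbol b]$ for stacked vectors, $\|\boldsymbol x\|_A^2=\boldsymbol x^\top A\boldsymbol x$, and $\mathrm{kl}(p,q)$ for the Bernoulli relative entropy. Logarithms are natural. The notation $\widetilde{\mathcal O},\widetilde\Theta$ hides logarithms of $m,T,d_x,d_z$ and dependence on the constants $\alpha,C_0$ below. It hides no dependence on $\nu$.

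### 2.1 Problem Formulation

**Protocol.** Let $\mathcal S$ be a family of subsets of $[m]$ of size at most $K$, where $K\le m$ and $m\ge2$. In round $t$, the learner sees contexts $\boldsymbol x_{t,i}\in\mathcal X\subseteq\mathbb R^{d_x}$, which may depend on the past, and picks $S_t\in\mathcal S$. Each $i\in S_t$ then reveals

$$\boldsymbol z_{t,i}=\phi_i^\star(\boldsymbol x_{t,i})+\boldsymbol\epsilon_{t,i}\in\mathbb R^{d_z},\qquad r_{t,i}=\boldsymbol u_{t,i}^\top\boldsymbol w^\star+\eta_{t,i},$$

where $\boldsymbol u_{t,i}=[\boldsymbol x_{t,i},\boldsymbol z_{t,i}]$ has dimension $d_u=d_x+d_z$. Put $\bar{\boldsymbol u}_{t,i}=[\boldsymbol x_{t,i},\phi_i^\star(\boldsymbol x_{t,i})]$ and $\mu_{t,i}=\bar{\boldsymbol u}_{t,i}^\top\boldsymbol w^\star$.

**Learning objective.** For known reward functions $F_t$ and optimal actions $S_t^\star$, the regret is

$$R_T=\sum_{t\le T}\big(F_t(S_t^\star;\boldsymbol\mu_t)-F_t(S_t;\boldsymbol\mu_t)\big).$$

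The learner can call $\mathrm{Oracle}_t(\boldsymbol v)\in\arg\max_{S\in\mathcal S}F_t(S;\boldsymbol v)$.

**Regularity conditions.** Given the past, the contexts and $S_t$, the $\boldsymbol\epsilon_{t,i}$ are independent, zero-mean and of norm at most $2$. Given also the $\boldsymbol z_{t,i}$, the $\eta_{t,i}$ are independent and zero-mean. The points of $\mathcal X$ and all $\boldsymbol u_{t,i},\bar{\boldsymbol u}_{t,i}$ have norm at most $L_u$, where $\lambda:=L_u^2=\Theta(d_u)$ and $\lambda\ge4$. We have $\boldsymbol w^\star\in\mathcal W=\{[\boldsymbol\theta,\boldsymbol\beta]:\|\boldsymbol\theta\|_2,\|\boldsymbol\beta\|_2\le1\}$. Finally, $r_{t,i}\in[0,1]$ and $\mu_{t,i}\in[\nu,1-\nu]$ for a known $\nu\in(0,1/2)$.

### 2.2 Learnability of Post-Serving Contexts

**Assumption 1** (Elliptical learnability). *All $\phi_i^\star$ lie in a known class $\Phi$ of maps from $\mathcal X$ to the ball of radius $L_u$. There are $\alpha\in(0,1/2]$, $C_0>0$ and a known estimator $\widehat\phi_n$ with the following property. Let $\phi\in\Phi$, and let $(\boldsymbol x_s,\boldsymbol z_s)_{s\le n}$ be any adapted sequence in which $\boldsymbol z_s-\phi(\boldsymbol x_s)$ has norm at most $2$ and has mean zero given $\boldsymbol x_s$ and the past. Then, with probability at least $1-\delta$,*

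$$\|\widehat\phi_n(\boldsymbol x)-\phi(\boldsymbol x)\|_2\le C_0\|\boldsymbol x\|_{X_n^{-1}}^{2\alpha}\log\frac{m(n+1)}{\delta}\quad\text{for all }\boldsymbol x\in\mathcal X,\tag{1}$$

*where $X_n=\lambda I+\sum_{s\le n}\boldsymbol x_s\boldsymbol x_s^\top$.*

**Remark 1** (Comparison with the original conditions). We strengthen the conditions of Anonymous (2027) in two ways. Rewards lie in $[0,1]$, as in Liu et al. (2022), so that $\mu(1-\mu)$ bounds the variance. Also, (1) must hold for every map in the class and every admissible noise law, so the estimator cannot be tailored to one instance. Both changes make our lower bound stronger. The factor $m$ inside the logarithm already appears in their confidence radii.

### 2.3 Smoothness Conditions for Reward Functions

**Assumption 2** (Monotonicity). *Each $F_t(S;\cdot)$ is nondecreasing in every coordinate on $[\nu,1-\nu]^m$.*

**Assumption 3** (VM smoothness, Liu et al., 2022). *For $\boldsymbol\mu,\boldsymbol\mu'\in[\nu,1-\nu]^m$ and $\boldsymbol\zeta,\boldsymbol\kappa\in[-1,1]^m$ with $\boldsymbol\mu'=\boldsymbol\mu+\boldsymbol\zeta+\boldsymbol\kappa$,*

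$$|F_t(S;\boldsymbol\mu')-F_t(S;\boldsymbol\mu)|\le B_v\Big(\sum_{i\in S}\frac{\zeta_i^2}{\mu_i(1-\mu_i)}\Big)^{1/2}+B_1\sum_{i\in S}|\kappa_i|.$$

**Remark 2** (The role of $\nu$). The cascading reward satisfies both assumptions with $B_1=B_v=2$ (Appendix E.1). Under it, every action of size $K$ has value at least $1-e^{-\nu K}$. The interesting range is therefore $\nu\lesssim1/K$, so we keep $\nu$ explicit.

Our results use $K_v=(B_v/B_1)^2$ and, for real $k>0$,

$$b_k=\min\Big\{B_1,\frac{B_v}{\sqrt{\nu k}}\Big\},\qquad \Psi(k)=b_k(md_x)^\alpha(kT)^{1-\alpha},\qquad \Xi(k)=B_v\,m\sqrt{\frac{d_xd_zT}{k}}.$$

The functions $b_k\sqrt k$ and $\Psi$ are nondecreasing, and $\Xi$ is decreasing. When $\nu\le K_v/K$, the quantity $\Psi(K)$ is exactly the context-learning term of Anonymous (2027).

## 3 COVERUCB-PC ALGORITHM AND ITS REGRET ANALYSIS

We describe the algorithm, state its regret bound and the two lemmas behind it, and then give the lower bound.

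### 3.1 CoverUCB-PC Algorithm

The algorithm keeps two scores for each arm. The first is the upper confidence bound of Anonymous (2027). Let $A_{t-1}=\lambda I+\sum_{s<t}\sum_{i\in S_s}\boldsymbol u_{s,i}\boldsymbol u_{s,i}^\top$, and let $\widehat{\boldsymbol w}_{t-1}$ be the corresponding ridge estimate. Let $\widehat{\boldsymbol u}_{t,i}$ stack $\boldsymbol x_{t,i}$ and the estimate of $\phi_i^\star(\boldsymbol x_{t,i})$ from the earlier pulls of arm $i$. Let $e_{t,i}$ be the radius (1) of that estimate, with $\delta=1/(mT^2)$. Set

$$U_{t,i}=\mathrm{clip}_{[\nu,1-\nu]}\big(\widehat{\boldsymbol u}_{t,i}^\top\widehat{\boldsymbol w}_{t-1}+\zeta_T\|\widehat{\boldsymbol u}_{t,i}\|_{A_{t-1}^{-1}}+e_{t,i}\big),\tag{2}$$

where $\zeta_T=\sqrt{2\lambda}+\sqrt{d_u\log(1+KT)+2\log T}$.

The second score is a forecast $\widehat\mu_{t,i}\in[\nu,1-\nu]$, obtained by online log-loss regression on the past rewards of arm $i$ (Lemma 2).

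**Algorithm 1** CoverUCB-PC

**Require:** number $J\ge1$ of oracle calls per round. In each round $t$:

1. Observe the contexts and compute $U_{t,i}$ and $\widehat\mu_{t,i}$ for all $i$. Set $\mathcal C^0=\emptyset$.
2. For $j=1,\dots,J$:
   - Set $v_i^j=\widehat\mu_{t,i}$ for $i\in\mathcal C^{j-1}$, and $v_i^j=U_{t,i}$ otherwise.
   - Set $S^j=\mathrm{Oracle}_t(\boldsymbol v^j)$, $\mathcal N^j=S^j\setminus\mathcal C^{j-1}$ and $\mathcal C^j=\mathcal C^{j-1}\cup S^j$.
3. Draw $j_t$ uniformly from $[J]$ and play $S_t=S^{j_t}$.
4. Observe the feedback and update all estimators.

The two scores have complementary strengths. The upper confidence bound is valid at every context but does not adapt to the variance. The forecast adapts to the variance but is accurate only on average over the contexts where the arm is played. Line 2 uses the forecast only for arms that will be played with probability at least $1/J$. It also pays each arm's optimism bonus in at most one of the $J$ candidates.

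### 3.2 Regret Upper Bound

**Theorem 1** (Regret of CoverUCB-PC). *Suppose that the regularity conditions and Assumptions 1–3 hold, and let $k=\min\{K,m/J\}$. Then*

$$\mathbb E[R_T]=\widetilde{\mathcal O}\Big(\Psi(k)+B_v\sqrt{(J-1)\,md_xd_zT}+b_kd_u\sqrt{kT}+B_vd_u\sqrt K\Big).\tag{3}$$

**Discussion.** For any target $k\in[1,K]$, taking $J=\lceil m/k\rceil$ makes the first two terms $O(\Psi(k)+\Xi(k))$. The learner can thus reduce the batch size in its regret from $K$ to $k$, at the price $\Xi(k)$.

The third term is at most $B_vd_u\sqrt{T/\nu}$. This is no larger than the reward-learning term of Anonymous (2027), which is $\widetilde{\mathcal O}(B_vd_u\sqrt T/\nu)$ once $\nu$ is made explicit (their Appendix H). Their bounds hold with high probability, while ours is in expectation. The proof is in Appendix C.

### 3.3 Regret Analysis and the Cover Inequality

We measure forecast errors after the variance-stabilizing map $\psi(p)=2\arcsin\sqrt p$. Let $f_{t,i}=|\psi(\widehat\mu_{t,i})-\psi(\mu_{t,i})|$ and $E_t^2=\sum_{i\in\mathcal C^{J-1}}f_{t,i}^2$.

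**Lemma 1** (Cover inequality). *Suppose that Assumptions 2 and 3 hold and that $U_{t,i}\ge\mu_{t,i}$ for all $i$. Then, for every $j\in[J]$,*

$$F_t(S_t^\star;\boldsymbol\mu_t)-F_t(S^j;\boldsymbol\mu_t)\le2B_vE_t+\min\Big\{B_1\sqrt{|\mathcal N^j|},\,B_v\sqrt{2/\nu}\Big\}\Big(\sum_{i\in\mathcal N^j}(U_{t,i}-\mu_{t,i})^2\Big)^{1/2}.\tag{4}$$

The second term is the usual cost of optimism, now incurred on at most $m/J$ arms on average. The next lemma controls the first term. Although Assumption 1 says nothing about variances, it limits the metric entropy of $\Phi$, and this is enough for variance-adaptive forecasting.

**Lemma 2** (Forecasting from learnability). *Under the regularity conditions and Assumption 1, there is a forecaster such that, for any rule of selecting actions,*

$$\mathbb E\sum_{t\le T}\sum_{i\in S_t}f_{t,i}^2=\widetilde{\mathcal O}(md_xd_z).\tag{5}$$

**Remark 3** (Computation). The forecaster in Appendix D enumerates a net of size $\exp(\widetilde{\mathcal O}(d_xd_z))$, so we do not claim that it is efficient. Any regression oracle satisfying (5) can replace it. The rest of the algorithm needs $J$ oracle calls per round.

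### 3.4 Minimax Lower Bound

**Theorem 2** (Lower bound). *There are absolute constants $c,C_0>0$ for which the following holds. Let $\alpha\in(0,1/2]$ and*

$$m\ge2^{10},\quad d_z\ge2,\quad d_u\ge17\log m,\quad \nu\le\tfrac18,\quad 1\le K_v\le K,\quad T\ge md_xd_z.\tag{6}$$

*For each $k\in[K_v,K]$, there is a family of instances satisfying the conditions of Section 2, with i.i.d. contexts, Bernoulli rewards and known $\boldsymbol w^\star$, on which every algorithm has worst-case regret*

$$\mathbb E[R_T]\ge\frac{c}{\log m}\min\big\{\Psi(k),\ \Xi(k),\ B_1K_vT\big\}.$$

*If $B_1=B_v=2$ and $\nu\le1/(8K)$, the reward function of the family is the cascading reward.*

**Discussion.** The simplest case has $d_z=2$, $\alpha=1/2$ and the cascading reward. One post-serving coordinate is an engagement score that is linear in $\boldsymbol x$ and has constant noise. The other is a click, whose probability is about $1/k$ plus a ReLU of the mean score. The score makes the mapping learnable, but reveals it only at the constant-variance rate.

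Clicks have variance about $1/k$. However, the ReLU is active on only a $k/m$ fraction of the contexts, so searching through clicks has effective variance $(1/k)(m/k)$. Clicks are thus more informative than the score only when $k\gtrsim\sqrt m$, which explains the exponent $3/4$. The proof is in Appendix E.

## 4 THE EFFECTIVE BATCH SIZE

We now combine the two bounds. Let $R_T^\star$ be the minimax expected regret over all instances satisfying the conditions of Section 2, with $C_0$ a constant at least as large as in Theorem 2. Let $k^\star$ be the unique solution of $\Psi(k)=\Xi(k)$, and call $K^\star=\min\{K,k^\star\}$ the *effective batch size*.

**Theorem 3** (Minimax regret). *Suppose that (6) holds and $md_x\ge d_u^2$.*

*(a) If $\alpha=1/2$ and $T\ge mKd_x$, then*

$$R_T^\star=\widetilde\Theta\Big(\sqrt{md_xT}\cdot\min\big\{B_1\sqrt K,\ B_v/\sqrt\nu,\ \sqrt{B_1B_v}\,(md_z)^{1/4}\big\}\Big).$$

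*(b) For any $\alpha\in(0,1/2]$, if $k^\star\ge K_v$ and $\Psi(K^\star)\le B_1K_vT$, then $R_T^\star=\widetilde\Theta(\Psi(K^\star))$.*

**Discussion.** When $\nu\le K_v/K$, solving for $k^\star$ gives

$$K^\star=\min\Big\{K,\ \big(K_v\,md_z\,(md_x/T)^{1-2\alpha}\big)^{1/(3-2\alpha)}\Big\}.$$

Under the conditions of (b), the minimax regret is then the context-learning term of Anonymous (2027) with $K$ replaced by $K^\star$. Their term is optimal when $K^\star=K$, and otherwise exceeds the optimum by the factor $(K/K^\star)^{1-\alpha}$. The proof is in Appendix F.

## 5 CONCLUSION

Under the conditions of Theorem 3, VM smoothness caps the batch size in the context-learning regret, but for small $\nu$ it does not eliminate it. For the cascading reward at $\alpha=1/2$, the cap is $\sqrt{md_z}$. Our lower bound does not cover scalar post-serving contexts ($d_z=1$). For $\alpha<1/2$, we do not claim tightness at horizons so long that $k^\star<K_v$. We also leave open whether the rate can be attained with an efficient forecaster.

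## A DETAILED RELATED WORK

**Post-serving contexts.** Wang et al. (2023) introduced the model and elliptical learnability, and Oh (2026) studied a dueling version. From Anonymous (2027) we take the combinatorial model, the score (2), and the noisy potential argument used in Appendix C.2.

**Regression-based exploration.** Foster & Rakhlin (2020) reduce contextual bandits to online regression, and Foster & Krishnamurthy (2021) use the log loss to adapt to small means. For semi-bandits with additive rewards, Qin & Zhang (2026) obtain regret $\widetilde{\mathcal O}(\sqrt{mT\cdot\mathrm{Reg}})$, where $\mathrm{Reg}$ is the regression regret. With $m$ separately learned arms, that bound is linear in $m$. Line 2 of our algorithm resembles Online Cover (Agarwal et al., 2014), which calls an oracle repeatedly with bonuses for actions not yet covered. Our bonuses are confidence widths, and the gain comes from charging covered and uncovered arms to different smoothness coefficients.

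**Variance and nonlinear classes.** Jia et al. (2024) show that the eluder dimension limits the benefit of small variance in single-action contextual bandits. One of their algorithms also combines confidence sets with regression. Classes with a hidden bump are standard in such lower bounds (Foster et al., 2020), as is their realization by ReLUs on a spherical packing (Dong et al., 2021). Our construction must also satisfy Assumption 1. It therefore leaks the location of the bump through every observation, and the proof has to control that leak.

## B TECHNICAL TOOLS

**(T1)** (Abbasi-Yadkori et al., 2011, Theorem 1 and Lemma 11.) Let $V_n=V_0+\sum_{s\le n}\boldsymbol a_s\boldsymbol a_s^\top$, with $V_0\succ0$ and predictable $\boldsymbol a_s$. Let $\xi_s$ be conditionally $R$-sub-Gaussian. With probability at least $1-\delta$, for all $n$,

$$\Big\|\sum_{s\le n}\xi_s\boldsymbol a_s\Big\|_{V_n^{-1}}^2\le R^2\Big(2\log\frac1\delta+\log\frac{\det V_n}{\det V_0}\Big).$$

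Deterministically, $\sum_{s\le n}\min\{1,\|\boldsymbol a_s\|^2_{V_{s-1}^{-1}}\}\le2\log(\det V_n/\det V_0)$.

**(T2)** (Pinelis, 1994, Theorem 3.5.) A sum of $n$ Euclidean martingale differences, each of norm at most $R$, has norm at least $y$ with probability at most $2e^{-y^2/(2nR^2)}$.

**(T3)** (Cesa-Bianchi & Lugosi, 2006, Section 3.3.) If $e^{-\mathrm{loss}}$ is concave in the prediction, the exponentially weighted average of a finite set $\mathcal G$ of experts has regret at most $\log|\mathcal G|$.

**(T4)** We have $\mathrm{kl}(p,q)\le(p-q)^2/(q(1-q))$. For bounded $Y$, the Donsker–Varadhan inequality gives $\mathbb E_{\mathbb P}Y\le\mathrm{KL}(\mathbb P\|\mathbb Q)+\log\mathbb E_{\mathbb Q}e^Y$.

## C PROOF OF THEOREM 1

### C.1 Proof of Lemma 1

We first show that, for $\boldsymbol\mu,\boldsymbol\mu'\in[\nu,1-\nu]^m$,

$$|F_t(S;\boldsymbol\mu')-F_t(S;\boldsymbol\mu)|\le B_v\Big(\sum_{i\in S}\big(\psi(\mu_i')-\psi(\mu_i)\big)^2\Big)^{1/2}.\tag{7}$$

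Join the two points by the path $\boldsymbol\mu(y)$, $y\in[0,1]$, on which each $\psi(\mu_i(y))$ is affine. Since $\psi'(p)=(p(1-p))^{-1/2}$,

$$\frac{\dot\mu_i(y)^2}{\mu_i(y)(1-\mu_i(y))}=\big(\psi(\mu_i')-\psi(\mu_i)\big)^2.$$

By Assumption 3 with $\boldsymbol\kappa=0$, the map $y\mapsto F_t(S;\boldsymbol\mu(y))$ is Lipschitz, and its derivative is almost everywhere bounded by the right side of (7). Integrating proves (7).

Now let $\widetilde{\boldsymbol v}$ equal $\boldsymbol\mu_t$ on $\mathcal C^{j-1}$ and $\boldsymbol U_t$ elsewhere. Using monotonicity, (7), the choice of $S^j$, and (7) again,

$$F_t(S_t^\star;\boldsymbol\mu_t)\le F_t(S_t^\star;\widetilde{\boldsymbol v})\le F_t(S_t^\star;\boldsymbol v^j)+B_vE_t\le F_t(S^j;\boldsymbol v^j)+B_vE_t\le F_t(S^j;\widetilde{\boldsymbol v})+2B_vE_t.$$

Within $S^j$, the vectors $\widetilde{\boldsymbol v}$ and $\boldsymbol\mu_t$ differ only on $\mathcal N^j$. We bound $F_t(S^j;\widetilde{\boldsymbol v})-F_t(S^j;\boldsymbol\mu_t)$ by Assumption 3 in two ways. Taking $\boldsymbol\zeta=0$ and applying Cauchy–Schwarz gives the first entry of the minimum in (4). Taking $\boldsymbol\kappa=0$ and using $\mu(1-\mu)\ge\nu/2$ gives the second. ∎

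### C.2 Confidence Widths

Let $q_{t,i}=\|\bar{\boldsymbol u}_{t,i}\|_{A_{t-1}^{-1}}$. The reward noise is $1$-sub-Gaussian because rewards lie in $[0,1]$. Apply (T1), revealing the rewards of each round one at a time after its post-serving contexts. With probability at least $1-1/T$, this gives $\|\widehat{\boldsymbol w}_{t-1}-\boldsymbol w^\star\|_{A_{t-1}}\le\zeta_T$ for all $t$.

Next apply (1) to the first $n$ pulls of each arm, for each $n<T$, padding with noiseless samples if the arm has fewer pulls. With probability at least $1-1/T$, this gives $\|\widehat{\boldsymbol u}_{t,i}-\bar{\boldsymbol u}_{t,i}\|_2\le e_{t,i}$ for all $t,i$.

On the intersection $\mathcal E$ of these events, we have $|(\widehat{\boldsymbol u}_{t,i}-\bar{\boldsymbol u}_{t,i})^\top\boldsymbol w^\star|\le e_{t,i}$ and $\|\widehat{\boldsymbol u}_{t,i}\|_{A_{t-1}^{-1}}\le q_{t,i}+e_{t,i}/\sqrt\lambda$. Hence

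$$0\le U_{t,i}-\mu_{t,i}\le2\zeta_Tq_{t,i}+2\big(1+\zeta_T/\sqrt\lambda\big)e_{t,i},\tag{8}$$

where $\zeta_T^2=\widetilde{\mathcal O}(d_u)$ and $\zeta_T/\sqrt\lambda=\widetilde{\mathcal O}(1)$.

**Reward widths.** Let $\Gamma=\sum_t\min\{1,\sum_{i\in S_t}q_{t,i}^2\}$. We bound its mean by the argument of Anonymous (2027, Lemma 1). Condition on everything up to the choice of $S_t$. The variables $y_i=\|\boldsymbol u_{t,i}\|^2_{A_{t-1}^{-1}}$, $i\in S_t$, are then independent, lie in $[0,1]$, and have means at least $q_{t,i}^2$ by Jensen's inequality. Therefore

$$\mathbb E\min\Big\{1,\sum_iy_i\Big\}\ge1-\prod_i(1-\mathbb Ey_i)\ge1-e^{-\sum_iq_{t,i}^2}\ge(1-e^{-1})\min\Big\{1,\sum_iq_{t,i}^2\Big\}.$$

Also, $\min\{1,\sum_iy_i\}\le\log_2(1+\sum_iy_i)\le\log_2(\det A_t/\det A_{t-1})$. Summing over $t$ gives $\mathbb E\Gamma=\widetilde{\mathcal O}(d_u)$.

**Context widths.** Write $\mathcal N_t=\mathcal N^{j_t}$. The sets $\mathcal N^j$ are disjoint and have size at most $K$, so $\mathbb E|\mathcal N_t|\le k$. Let $X_{t,i}$ be the design matrix of the earlier pulls of arm $i$. Applying (T1) to each arm gives $\sum_t\sum_{i\in S_t}\|\boldsymbol x_{t,i}\|^2_{X_{t,i}^{-1}}=\widetilde{\mathcal O}(md_x)$. Since $2\alpha\le1$, Hölder's inequality yields

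$$\mathbb E\sum_t\sum_{i\in\mathcal N_t}e_{t,i}^2=\widetilde{\mathcal O}\big((kT)^{1-2\alpha}(md_x)^{2\alpha}\big).\tag{9}$$

### C.3 Combination

Call round $t$ *good* if $\mathcal E$ holds and $\sum_{i\in S_t}q_{t,i}^2\le1$. The expected number of other rounds is at most $2+\mathbb E\Gamma$. In every round, $S_t$ maximizes $F_t(\cdot\,;\boldsymbol v)$ for some $\boldsymbol v\in[\nu,1-\nu]^m$, so its regret is at most $2\pi B_v\sqrt K$ by (7). The rounds that are not good thus contribute $\widetilde{\mathcal O}(B_vd_u\sqrt K)$.

In good rounds we apply Lemma 1. If $J=1$, then $E_t=0$. Otherwise,

$$E_t^2\le\sum_{j\le J}\sum_{i\in S^j}f_{t,i}^2=J\,\mathbb E_{j_t}\sum_{i\in S_t}f_{t,i}^2.$$

In both cases, Lemma 2 and Cauchy–Schwarz give $\mathbb E\sum_tE_t=\widetilde{\mathcal O}(\sqrt{(J-1)md_xd_zT})$.

The minimum in (4), evaluated at $j=j_t$, has second moment at most $2b_k^2k$. By Cauchy–Schwarz, (8) and (9), the second term of (4) contributes at most

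$$\sqrt{2b_k^2kT}\cdot\widetilde{\mathcal O}\Big(\sqrt{\zeta_T^2\,\mathbb E\Gamma+(kT)^{1-2\alpha}(md_x)^{2\alpha}}\Big)=\widetilde{\mathcal O}\big(b_kd_u\sqrt{kT}+\Psi(k)\big).$$

Adding the three contributions proves (3). ∎

## D PROOF OF LEMMA 2

**A two-point argument.** Let $d\le d_x$ be the dimension of the span of $\mathcal X$. Choose $\boldsymbol p_1,\dots,\boldsymbol p_d\in\mathcal X$ whose absolute determinant in that span is at least half the supremum. By Cramer's rule, every $\boldsymbol x\in\mathcal X$ is a combination of these points with coefficients in $[-2,2]$ (Awerbuch & Kleinberg, 2008). The design consisting of $n$ copies of each $\boldsymbol p_l$ therefore satisfies $\|\boldsymbol x\|_{X^{-1}}^2\le4d/n$ on $\mathcal X$.

Suppose that $\phi,\phi'\in\Phi$ satisfy $h_l:=\|\phi(\boldsymbol p_l)-\phi'(\boldsymbol p_l)\|_2\le1/(2\sqrt{nd})$ for all $l$. Write $\phi(\boldsymbol p_l)-\phi'(\boldsymbol p_l)=h_l\boldsymbol v_l$ with $\boldsymbol v_l$ a unit vector. At $\boldsymbol p_l$, draw independent observations

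$$\boldsymbol z=\tfrac12\big(\phi(\boldsymbol p_l)+\phi'(\boldsymbol p_l)\big)\pm\tfrac12\boldsymbol v_l.$$

The plus sign has probability $(1+h_l)/2$ under $\phi$ and $(1-h_l)/2$ under $\phi'$. Both laws are admissible in Assumption 1. Their squared Hellinger affinity is $\prod_l(1-h_l^2)^n\ge3/4$, so their total variation distance is at most $1/2$.

Take $\delta=1/5$. Under the first law, the event (1) for $\phi$ has probability at least $4/5$, and the event (1) for $\phi'$ has probability at least $3/10$. Some sample lies in both events, so

$$\sup_{\boldsymbol x\in\mathcal X}\|\phi(\boldsymbol x)-\phi'(\boldsymbol x)\|_2\le2C_0(4d/n)^\alpha\log\big(5m(nd+1)\big).$$

**A finite net.** Choose $n$ with $\log n=\widetilde{\mathcal O}(1)$ so that the right side is at most $1/(4T)$. Partition the ball of radius $L_u$ in $\mathbb R^{d_z}$ into at most $(1+8L_u\sqrt{nd})^{d_z}$ sets of diameter at most $1/(2\sqrt{nd})$. Group the maps in $\Phi$ by the sets containing their values at $\boldsymbol p_1,\dots,\boldsymbol p_d$. One map from each group gives a uniform $1/(4T)$-net of $\Phi$ of log-size $\widetilde{\mathcal O}(d_xd_z)$.

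Combine this net with a $1/(8L_uT)$-net of $\mathcal W$, whose log-size is $\widetilde{\mathcal O}(d_u)$, and note that $d_u\le2d_xd_z$. We obtain a uniform $1/(2T)$-net of the functions $\boldsymbol x\mapsto[\boldsymbol x,\phi(\boldsymbol x)]^\top\boldsymbol w$. Clip its members to $[\nu',1-\nu']$, where $\nu'=\max\{\nu,1/(2T)\}$, and call the result $\mathcal G$.

Then $\log|\mathcal G|=\widetilde{\mathcal O}(d_xd_z)$, and each arm $i$ has some $g_i\in\mathcal G$ with $|g_i(\boldsymbol x_{t,i})-\mu_{t,i}|\le1/T$ for all $t$. By (T4), $\mathrm{kl}(\mu_{t,i},g_i(\boldsymbol x_{t,i}))\le4/T$.

**The forecaster.** For each arm separately, run exponential weights over $\mathcal G$ with the loss $-r\log p-(1-r)\log(1-p)$, and let $\widehat\mu_{t,i}$ be the weighted average at $\boldsymbol x_{t,i}$. The function $p^r(1-p)^{1-r}$ is concave for $r\in[0,1]$, so (T3) applies. The loss is affine in $r$, so taking expectations gives

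$$\mathbb E\sum_{t:\,i\in S_t}\mathrm{kl}(\mu_{t,i},\widehat\mu_{t,i})\le\log|\mathcal G|+4.$$

Finally, Jensen's inequality and $-\log\cos y\ge y^2/2$ give

$$\mathrm{kl}(p,q)\ge-2\log\big(\sqrt{pq}+\sqrt{(1-p)(1-q)}\big)=-2\log\cos\frac{\psi(p)-\psi(q)}2\ge\frac{(\psi(p)-\psi(q))^2}{4}.$$

Summing over the arms proves (5). ∎

## E PROOF OF THEOREM 2

Set

$$k_0=\min\{\lfloor k\rfloor,\lfloor m/2^{10}\rfloor\},\qquad N=\lfloor m/k_0\rfloor,\qquad \rho=\max\Big\{\nu,\frac{K_v}{8k}\Big\},\qquad \sigma=8k\rho.$$

Then $k/2^{11}\le k_0\le k$, $\max\{2^{10},m/(2k_0)\}\le N\le m$, $\rho\le1/8$ and $\sigma\ge K_v\ge1$. The actions are all subsets of size $k_0$, so the total number of pulls is $n_0=k_0T$.

### E.1 Reward Function

Let $\gamma=B_v/(2\sqrt\sigma)$ and

$$F(S;\boldsymbol\mu)=\gamma\sigma\Big(1-\prod_{i\in S}(1-\mu_i/\sigma)\Big).$$

If $B_1=B_v=2$ and $\nu\le1/(8K)$, then $\sigma=\gamma=1$ and $F$ is the cascading reward. In general, the partial derivatives of $F$ lie in $[0,\gamma]$, and $\gamma\le B_1$. In particular, $F$ is monotone.

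On $[0,1]^S$, the function $\boldsymbol y\mapsto\prod_i(1-y_i^2)$ has squared gradient norm at most $4\sum_iy_i^2\prod_{l\ne i}(1-y_l^2)$. The sum is the probability that exactly one of several independent events occurs, so the gradient norm is at most $2$. Substituting $y_i=\sqrt{\mu_i/\sigma}$ gives

$$|F(S;\boldsymbol\mu'')-F(S;\boldsymbol\mu)|\le B_v\Big(\sum_{i\in S}\big(\sqrt{\mu_i''}-\sqrt{\mu_i}\big)^2\Big)^{1/2}\le B_v\Big(\sum_{i\in S}\frac{(\mu_i''-\mu_i)^2}{\mu_i}\Big)^{1/2}.$$

Given $\boldsymbol\mu'=\boldsymbol\mu+\boldsymbol\zeta+\boldsymbol\kappa$, take $\boldsymbol\mu''=\mathrm{clip}_{[\nu,1-\nu]}(\boldsymbol\mu+\boldsymbol\zeta)$. Then $|\mu_i''-\mu_i|\le|\zeta_i|$ and $|\mu_i'-\mu_i''|\le|\kappa_i|$, and Assumption 3 follows.

### E.2 Contexts and Mappings

By Hoeffding's inequality, a Hamming ball of radius $n/4$ contains at most an $e^{-n/8}$ fraction of the $n$-cube. Greedy selection therefore gives at least $e^{n/8}$ vectors in $\{\pm n^{-1/2}\}^n$ with pairwise inner products at most $1/2$, and hence pairwise distances at least $1$. We call them *codewords*.

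Let $\ell_0=\lceil8\log m\rceil$, so that $d_u\ge2\ell_0$ by (6). We define integers $\ell,h,D$, distinct vectors $\boldsymbol a_{c,j}\in\mathbb R^\ell$ for $(c,j)\in[D]\times[N]$, and matrices $M_\omega\in\mathbb R^{h\times\ell}$ for $\omega\in[N]^D$.

- **Case 1: $d_z>\ell_0$.** Take $\ell=1$, $h=d_z-1$ and $D=\lfloor h/\ell_0\rfloor$. The $\boldsymbol a_{c,j}$ are distinct numbers in $[1/2,1]$. The $M_\omega$ are distinct codewords of length $h$, which is possible because $N^D\le e^{h/8}$.
- **Case 2: $d_z\le\ell_0$.** Then $d_x\ge\ell_0$. Take $\ell=\ell_0$ and $h=D=1$. The $\boldsymbol a_{1,j}$ are distinct codewords of length $\ell_0$, and $M_\omega=\boldsymbol a_{1,\omega}^\top$.

In both cases, $\|M_\omega\|_F=1$, every entry of $M_\omega\boldsymbol a_{c,j}$ is at most $h^{-1/2}$ in absolute value, and

$$\omega_c=j\ne\omega_c'\quad\Longrightarrow\quad\|(M_\omega-M_{\omega'})\boldsymbol a_{c,j}\|_2\ge\tfrac12.\tag{10}$$

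Let $G=\lfloor d_x/\ell\rfloor$ and $H=mGD$. In both cases,

$$\frac Hh\ge\frac{md_x}{2\ell_0},\qquad \frac{md_xd_z}{4\ell_0^2}\le H\le md_xd_z\le n_0.\tag{11}$$

With $\delta_0=2^{-7}$, define

$$\tau^2=\frac{\delta_0H}{hn_0}\le\frac14,\qquad \Delta=\min\Big\{\rho,\ \tau^{2\alpha},\ \delta_0\sqrt{N\rho H/n_0}\Big\}.\tag{12}$$

Take $G$ disjoint blocks of $\ell$ coordinates in $\mathbb R^{d_x}$. The context $\boldsymbol x_{g,c,j}$ equals $\sqrt{\lambda/2}\,\boldsymbol a_{c,j}$ in block $g$ and zero elsewhere. These points form $\mathcal X$, and each $\boldsymbol x_{t,i}$ is drawn independently and uniformly from it. The class $\Phi$ has one map for each $(\omega^1,\dots,\omega^G)\in([N]^D)^G$, namely

$$\phi(\boldsymbol x_{g,c,j})=\big[\rho+\Delta\mathbf 1\{\omega_c^g=j\},\ \ \tau M_{\omega^g}\boldsymbol a_{c,j},\ \ \boldsymbol 0\big].$$

The coordinates of $\boldsymbol z$ are independent and have these means. The first is Bernoulli, the next $h$ take values $\pm h^{-1/2}$, and the rest are zero. The reward is the first coordinate of $\boldsymbol z$, so $\boldsymbol w^\star$ is a known unit vector and $\eta=0$.

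The squared noise norm is at most $1+(3/2)^2<4$. Also, $\|\boldsymbol u\|_2^2\le\lambda/2+2\le\lambda$, and all means lie in $[\rho,2\rho]\subseteq[\nu,1-\nu]$. The regularity conditions therefore hold.

### E.3 Verifying Learnability

Consider any $\phi\in\Phi$ and any sequence of $n$ samples allowed by Assumption 1. Write $\Lambda=\log(m(n+1)/\delta)$. In each block, estimate $\omega=\omega^g$ by least squares over $[N]^D$, using only coordinates $2,\dots,h+1$ of the samples from that block. Output the corresponding map in $\Phi$.

Fix a block. Let $\boldsymbol a_s$ be the vectors of its samples, and let $\boldsymbol\xi_s$ be their noises in the coordinates used. Put

$$V=2I+\sum_s\boldsymbol a_s\boldsymbol a_s^\top,\qquad Z=\Big(\sum_s\boldsymbol\xi_s\boldsymbol a_s^\top\Big)V^{-1/2},\qquad W=\tau(M_{\widehat\omega}-M_\omega),\qquad y=\|WV^{1/2}\|_F.$$

Optimality of $\widehat\omega$ gives $\sum_s\|W\boldsymbol a_s\|_2^2\le2\sum_s\boldsymbol\xi_s^\top W\boldsymbol a_s\le2y\|Z\|_F$. Since $\|W\|_F\le1$, we get $y^2\le2+2y\|Z\|_F$, and hence $y\le\sqrt2+2\|Z\|_F$.

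Unvisited blocks have $Z=0$. At most $n$ blocks are visited. We index them in order of first visit, which preserves predictability, and take a union bound.

- In Case 1, apply (T2) for each block and each of its possible sample counts $n'\le n$. Since $V\ge n'/4$, this gives $\|Z\|_F^2\le32\log(2n^2/\delta)$.
- In Case 2, (T1) gives $\|Z\|_F^2\le8\log(n/\delta)+4\ell_0\log(1+n)$.

Thus, with probability at least $1-\delta$, we have $y=O(\Lambda)$ in all blocks, with an absolute constant.

For $\boldsymbol x=\boldsymbol x_{g,c,j}$, let $q=\|\boldsymbol x\|_{X_n^{-1}}=\|\boldsymbol a_{c,j}\|_{V^{-1}}\le1$. The error in coordinates $2,\dots,h+1$ is $\|W\boldsymbol a_{c,j}\|_2\le yq$. The first coordinate is wrong only if exactly one of $\widehat\omega_c,\omega_c$ equals $j$. In that case (10) gives $\tau\le2yq$, so its error is $\Delta\le\tau^{2\alpha}\le(2yq)^{2\alpha}$. The total error is at most $(1+3y)q^{2\alpha}$. Assumption 1 therefore holds with an absolute constant $C_0$.

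### E.4 Post-Serving Context Hardness

Draw the $m$ mappings independently and uniformly from $\Phi$. Call each triple $(i,g,c)$ a *cell*, so that there are $H$ cells. A cell has $N$ *boxes* $j\in[N]$, and playing arm $i$ at $\boldsymbol x_{g,c,j}$ pulls box $j$ of that cell. Exactly one box per cell is *hot*, meaning that it has mean $\rho+\Delta$. The hot boxes are independent and uniform.

Let $n_1=\lfloor n_0/(\delta_0NH)\rfloor$. A box is *opened* at its $(n_1+1)$-th pull, so at most $\delta_0NH$ boxes are ever opened. A cell is *found* when its hot box is opened. Let $Y$ be the final number of found cells.

**Few cells are found.** Fix an algorithm, and let $\mathbb P$ be the joint law of the mappings and the trajectory. Define $\mathbb Q$ in the same way, with two changes. Coordinates $2,\dots,h+1$ have fair signs, and the first $n_1$ pulls of every box give $\mathrm{Bernoulli}(\rho)$ rewards. By the chain rule, (T4) and (12),

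$$\mathrm{KL}(\mathbb P\|\mathbb Q)\le n_0h\tau^2+Hn_1\frac{2\Delta^2}{\rho}\le3\delta_0H.$$

Under $\mathbb Q$, process the pulls one at a time, and record whether a box is hot when it is opened. The likelihood of the history depends on the mappings only through these records. Given the history and the records, the hot box of an unfound cell is therefore uniform among its unopened boxes.

Call an opening *early* if fewer than $N/2$ boxes of its cell were opened before it. An early opening finds its cell with conditional probability at most $2/N$. At most $2\delta_0H$ cells have an opening that is not early. Hence

$$\mathbb E_{\mathbb Q}e^Y\le e^{2\delta_0H}\Big(1+\frac{2(e-1)}N\Big)^{\delta_0NH}\le e^{6\delta_0H}.$$

By (T4), $\mathbb E_{\mathbb P}Y\le9\delta_0H$.

**Few pulls are hot.** Under $\mathbb P$, the pulls of hot boxes are of three kinds.

1. Pulls before the box is opened number at most $Hn_1\le n_0/(\delta_0N)\le n_0/8$.
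2. Pulls that open the box number $Y$, whose mean is at most $9\delta_0n_0$ by (11).
3. The remaining pulls belong to cells found in earlier rounds. In each round, the hot box of such a cell is displayed with probability $1/(GDN)\le2k_0/H$, independently of the past. The expected number of these pulls is at most $T\cdot9\delta_0H\cdot2k_0/H=18\delta_0n_0$.

The algorithm thus makes at most $(1/8+27/128)n_0<0.34\,n_0$ hot pulls in expectation.

In each round, the arms display a hot box independently with probability $1/N$. Considering $k_0$ disjoint groups of $N$ arms shows that the optimal action contains at least $(1-e^{-1})k_0>0.63\,k_0$ hot arms in expectation.

The reward of an action depends only on its number of hot arms. Each additional hot arm adds at least $\gamma\Delta(1-2\rho k_0/\sigma)\ge3\gamma\Delta/4$. Consequently,

$$\mathbb E_{\mathbb P}[R_T]\ge\tfrac3{16}\,\gamma n_0\Delta.$$

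### E.5 Combination

We have $\gamma\ge b_k/\sqrt{32}$, $\gamma\sqrt\rho=B_v/\sqrt{32k}$, $n_0\ge kT/2^{11}$ and $Nn_0\ge mT/2$. By (11), up to absolute constants, the three candidates for $\Delta$ in (12) give

$$\gamma n_0\rho\gtrsim B_v\sqrt\sigma\,T\ge B_1K_vT,$$

$$\gamma n_0\tau^{2\alpha}=\gamma n_0^{1-\alpha}(\delta_0H/h)^\alpha\gtrsim\Psi(k)/\sqrt{\ell_0},$$

$$\gamma\delta_0\sqrt{N\rho Hn_0}\gtrsim\Xi(k)/\ell_0.$$

Some instance in the family has expected regret at least the average, which proves Theorem 2. ∎

## F PROOF OF THEOREM 3

**Part (b).** We have $K^\star\in[K_v,K]$ and $\Psi(K^\star)\le\Xi(K^\star)$. Theorem 2 with $k=K^\star$ therefore gives the lower bound.

For the upper bound, use Theorem 1 with $J=1$ if $K^\star=K$, and with $J=\lceil m/k^\star\rceil$ otherwise. In both cases, $\min\{K,m/J\}\le K^\star$ and the first two terms of (3) are $O(\Psi(K^\star))$. For $k=K^\star$, the conditions $d_u^2\le md_x\le kT$ give

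$$b_kd_u\sqrt{kT}\le b_k\sqrt{md_xkT}\le\Psi(k),$$

which bounds the third term. Since $k\ge K_v$, we have $b_k\sqrt k\ge B_v$. Together with $T\ge K$, this gives $B_vd_u\sqrt K\le b_kd_u\sqrt{kT}$, which bounds the fourth.

**Part (a).** For $\alpha=1/2$,

$$\Psi(k)=B_1\sqrt{md_xT\min\{k,K_v/\nu\}},\qquad \Xi(k)=B_1\sqrt{md_xT\cdot K_vmd_z/k}.$$

If $\sqrt{K_vmd_z}\le K_v/\nu$, then $k^\star=\sqrt{K_vmd_z}$. Otherwise, $k^\star=\nu md_z>K_v/\nu$. In both cases, $k^\star\ge K_v$ and

$$\Psi(K^\star)=B_1\sqrt{md_xT\min\big\{K,\ K_v/\nu,\ \sqrt{K_vmd_z}\big\}}.$$

This is the stated rate. It is at most $B_1T\le B_1K_vT$ when $T\ge mKd_x$, so part (b) applies. ∎
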